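# Meta-Learning Shifted Smooth Strongly Convex Losses from Gradients: Superlinear Convergence and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** A meta-learned update rule can solve every shifted copy of a fixed least-squares problem in one gradient step. We study how much of this guarantee survives when the shifted loss is an arbitrary smooth strongly convex function on $\mathbb R^p$ with condition number $\kappa$, and the optimizer observes only gradients. We construct a randomized meta-learner that, after polynomially many training gradients, reaches error $(p\cdot\mathrm{polylog}(p\kappa T)/T)^T$ in $T$ steps, with no Lipschitz assumption on the Hessian. Accuracy $\epsilon$ therefore costs $\tilde O(p)+\log_2(1/\epsilon)$ steps. We also prove a lower bound for all randomized meta-learners with a bounded training budget. With polynomial training, the two bounds identify the optimal number of steps as $(1+o(1))L/\log L$, where $L=\log(1/\epsilon)$, in the high-accuracy regime $p\to\infty$, $p=L^{o(1)}$, $3\le\kappa\le L^{O(1)}$.

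## I. Introduction

Many problems in learning and control are solved repeatedly with slightly different data. Meta-learning exploits this repetition by spending computation on training tasks so that later tasks need fewer iterations. Gautam, Pfrommer and Sojoudi [1] give a clean example. If the tasks are shifted copies of one least-squares loss, their DCO General Descent (DCOGD) rule learns to solve a new task in a single step.

Their argument works because a quadratic loss is described by one matrix. A general convex loss can have new detail at every location and scale, so no finite amount of training describes it. It is then unclear whether shifted tasks still admit finite termination, or whether meta-learning can escape linear convergence at all.

### A. Contributions

We answer both questions for smooth strongly convex losses accessed through gradients.

1. **Superlinear convergence.** After polynomially many training gradients, $T$ target gradients give error at most $(Cp\log^8(2p\kappa T)/T)^T$ with high probability (Theorem 1). The meta-learner searches at each scale for a region where the loss is flattest. The optimizer then measures the unknown shift in that region instead of near the minimizer.
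2. **A lower bound.** Let $d\le p$, $\kappa\ge3$ and $N\ge\max\{T,2\}$. Every meta-learner using $N$ training gradients has error at least $(C_dTN^{4/d})^{-T}$ on some task (Theorem 2). The same holds for unlimited training if its result is stored in $N$ bits.
3. **The optimal horizon.** At high accuracy and in slowly growing dimension, the resulting step counts agree, including the leading constant (Corollary 1).

We count gradient evaluations and do not optimize arithmetic cost. The bases of the two error bounds differ by a factor of about $p$, which we do not remove.

### B. Related Works

*1) Meta-Learning:* Learned update rules have been represented by recurrent networks [2], policies [3] and differentiable convex optimizations (DCOs) [1]. The closest result to ours is [1, Theorem 1], from which we take the shifted task model. The lower bounds in [4] concern the sample complexity of learned initializations. Ours concern gradient evaluations and apply to arbitrary update rules.

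*2) Oracle Complexity:* Without training, the deterministic complexity of smooth strongly convex minimization is $\min\{p,\sqrt\kappa\}\log(1/\epsilon)$, up to factors logarithmic in $p$ and $\kappa$ [5], [6]. In high dimension, exact bounds are known [7], and randomization does not improve the order [8]. Theorem 1 replaces the product $p\log(1/\epsilon)$ by a sum. It does not improve on accelerated gradient descent when $\log(1/\epsilon)\le p/\sqrt\kappa$. Quasi-Newton methods attain local rates of roughly $(p\log\kappa/T)^{T/2}$, but require quantitative continuity of the Hessian [9].

*3) Techniques:* The principle that a function must be regular at most scales comes from quantitative differentiation; see [10] for a heat-flow version. Preiss [11] found points of differentiability by nearly extremizing a derivative. Our control of the Hessian by its trace is an elementary estimate of Calderón–Zygmund type [12]. At irregular scales we combine the center-of-gravity method [5], a Gaussian comparison from Bayesian online learning [13], and the matrix mean of [14]. The treatment of stored bits uses the standard reduction to multiple instances, as in [15].

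### C. Notation

Logarithms are natural unless indicated. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|x\|_U^2=x^\top Ux$. We write $\preceq$ for the semidefinite order and $\gamma$ for a standard Gaussian vector. Constants in $O(\cdot)$ are absolute unless stated otherwise, and $\tilde O$ hides powers of $\log(2p\kappa)$.

## II. Background

This section collects the standard facts used in the proofs.

### A. Gaussian Smoothing

If a scalar or matrix function $h$ is bounded, the total variation bound for shifted Gaussians gives
$$\|Eh(a+\sigma\gamma)-Eh(a'+\sigma\gamma)\|\le\frac{\|a-a'\|}{\sigma}\sup\|h\|.\tag{1}$$

Suppose $I\preceq\nabla^2f\preceq\kappa I$. Let $f_\sigma(y)=Ef(y+\sigma\gamma)$ and $H_\sigma=\nabla^2f_\sigma$. Then $I\preceq H_\sigma\preceq\kappa I$, the map $H_\sigma$ is $(\kappa/\sigma)$-Lipschitz by (1), and
$$\|\nabla f-\nabla f_\sigma\|\le\kappa\sigma\sqrt p.\tag{2}$$

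By Gaussian integration by parts, $(\nabla f(y+\sigma\gamma)-\nabla f(y))\gamma^\top/\sigma$ has mean $H_\sigma(y)$. Average $n$ independent copies and project, in Frobenius norm, onto the symmetric matrices between $I$ and $\kappa I$. The resulting estimate $\hat H$ satisfies
$$E\|\hat H-H_\sigma(y)\|^2\le3\kappa^2p^2/n.\tag{3}$$

### B. Two Probabilistic Inequalities

Grünbaum's inequality [16] states that a real random variable $X$ with mean zero and a log-concave density satisfies
$$P(X\le0)\le1-1/e.\tag{4}$$
Log-concavity is preserved by linear images and independent sums.

For probability measures $\pi,\pi'$ and a positive function $W$, Jensen's inequality gives
$$\log E_\pi W\ge E_{\pi'}\log W-\mathrm{KL}(\pi'\,\|\,\pi).\tag{5}$$

## III. Meta-Optimization Framework

Let $\mathcal F_{p,\kappa}$ consist of all $f\in C^2(\mathbb R^p)$ with $I\preceq\nabla^2f\preceq\kappa I$ and $\nabla f(0)=0$. An unknown $f\in\mathcal F_{p,\kappa}$ defines the tasks
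$$l_\Delta(\theta)=f(\theta-\Delta),\qquad\|\Delta\|\le1.$$
The minimizer of $l_\Delta$ is $\Delta$. Up to normalization, quadratic $f$ gives the family in [1].

An *$(N,T)$ meta-learner* is any measurable randomized procedure that knows $p,\kappa,N,T$ and operates in two phases.

- **Meta-training:** it evaluates $\nabla f$ at up to $N$ adaptively chosen points.
- **Inner loop:** it evaluates $\nabla l_\Delta$ at up to $T$ adaptively chosen points and returns $\hat\theta$.

The inner loop retains everything learned in training but has no further access to $\nabla f$. Both $f$ and $\Delta$ are fixed before the random choices are made.

*Remark 1.* Access to $\nabla f$ simulates any collection of training tasks. Conversely, one training task suffices for our upper bound. The construction estimates the shift between two tasks and never uses $\nabla f(0)=0$. The minimizer of the training task can be located separately by gradient descent.

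*Remark 2.* As in Algorithm 1 of [1], the inner loop receives gradients and no loss values. This restriction is necessary for the lower bound. Indeed,
$$l_\Delta(z)-l_\Delta(0)-f(z)+f(0)=-\langle\nabla f(z),\Delta\rangle+O(\kappa),$$
so exact values at the origin and at $p$ suitable, very distant points determine $\Delta$ to any accuracy.

## IV. Probing Optimizers

Our optimizer runs in stages $k=0,\dots,K-1$, where $K\le T$ is chosen in Section V. Set
$$D=2p\kappa T,\quad\Lambda=\log D,\quad\eta=D^{-20},\quad\Gamma=\eta^{-\Lambda},\quad\alpha=1/100,$$
$$r_k=\Gamma^{-k},\qquad\sigma_k=r_k/\eta^3,\qquad s_k=\sigma_{k+2}.$$
Stage $k$ reduces the error from $r_k$ to $r_{k+1}$. Note that $\log\Gamma=20\Lambda^2$.

### A. Meta-Training

All Hessian estimates below use (3) with $n=\lceil\eta^{-8}\rceil$.

> **Algorithm 1.** Set $z_0=z_1=0$ and $M=\lceil\eta^{-3}\rceil$. For $k=0,\dots,K-1$:
>
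> 1. Draw $y_1,\dots,y_M$ from $\nu_k=\mathcal N(z_k,(\sigma_k^2-s_k^2)I)$. Estimate $H_{s_k}(y_i)$ by $\hat H_i$, and let $Q_k$ be the average of the $\hat H_i$.
> 2. Choose $i^*$ minimizing $\det\hat H_i$. Set $z_{k+2}=y_{i^*}$ and
> $$\delta_k=1/T+\log\det Q_k-\log\det\hat H_{i^*}.$$
> 3. Find $U_k$ with $I\preceq U_k\preceq Q_k$ and
> $$\frac1M\sum_i\big((1-\alpha)\hat H_i+\alpha U_k\big)^{-1}=U_k^{-1}.\tag{6}$$
> 4. Draw $T$ further independent *probes* $y\sim\nu_k$. Store each with $\nabla f(y)$ and an estimate $\hat H(y)$ of $H_{s_k}(y)$.

Concavity of $\log\det$ gives $\delta_k\ge1/T$. For $I\preceq U\preceq Q_k$, the harmonic mean of the matrices $(1-\alpha)\hat H_i+\alpha U$ lies between $I$ and their arithmetic mean, which is at most $Q_k$. Brouwer's theorem therefore provides a solution of (6).

### B. Inner Optimization Loop

The loop starts at $\theta=0$. Each step of stage $k$ takes an unused probe $y$ of that stage and evaluates
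$$g=\nabla l_\Delta(\theta+y)-\nabla f(y).\tag{7}$$
This costs one target gradient, and $g$ vanishes exactly when $\theta=\Delta$. Let $\rho_k=C_1\delta_k\Lambda^3$, where $C_1$ is an absolute constant fixed in the proof. There are two kinds of stage.

*1) Newton Stages:* If $\rho_k\le e^{-2}$, perform
$$m_k=\left\lceil\frac{\log\Gamma+3\Lambda}{\log(1/\rho_k)}\right\rceil\tag{8}$$
updates $\theta\leftarrow\theta-Bg$. Here $B=\hat H(y)^{-1}$ if $\hat H(y)\succeq Q_k/3$, and $B=0$ otherwise. This is the DCOGD update of [1], applied to (7) with a matrix that depends on the probe.

*2) Cutting Stages:* If $\rho_k>e^{-2}$, set $R=\sqrt\kappa\,r_k$. While $R>r_{k+1}$, run the following epoch and then halve $R$.

Let $\theta_0$ be the current point, and put
$$b=\frac{3+4\delta_k}{\alpha},\qquad w=\frac{R}{150}\sqrt{\frac\alpha b},\qquad\psi(a)=\frac1{1+e^{-a}}.$$
Start from $\pi_1=\mathcal N(\theta_0,w^2U_k^{-1})$. The epoch has $m=\lceil C_2(1+\delta_k)\Lambda\rceil$ steps, for an absolute constant $C_2$. At step $t$, let $\theta_t$ be the mean of $\pi_t$, and evaluate (7) at $\theta_t$ to obtain $g_t$. Set $\hat g_t=g_t/\|g_t\|_{Q_k^{-1}}$, with $0/0=0$, and update
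$$\pi_{t+1}(d\xi)\propto\psi\!\left(\frac{\langle\hat g_t,\theta_t-\xi\rangle}{4w}\right)\pi_t(d\xi).\tag{9}$$
The epoch returns an iterate within $U_k$-distance $R/3$ of more than half of $\theta_1,\dots,\theta_m$, or $\theta_0$ if there is none.

The inner loop halts if it exhausts its budget of $T$ gradients.

## V. Theory

### A. Superlinear Convergence

The number $\delta_k$ measures how much flatter the loss can be made by zooming in at stage $k$. Curvature is bounded, so these gains have a bounded sum. We show that a small gain forces the loss to be nearly quadratic around most probes, and that a large gain costs only proportionally many steps.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For all $p,T\ge1$ and $\kappa\ge1$, there is an $(N,T)$ meta-learner with $N\le(2p\kappa T)^C$ such that, for every $f\in\mathcal F_{p,\kappa}$ and $\|\Delta\|\le1$,*
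$$\|\hat\theta-\Delta\|\le\left(\frac{Cp\log^8(2p\kappa T)}{T}\right)^T$$
*with probability at least $1-1/T$.*

*Proof.* If $T<Cp\Lambda^8$, returning $0$ suffices. Assume otherwise. By taking $C$ large, we may assume that $D$ and $\Lambda$ exceed any fixed constant. Algorithm 1 uses $D^{O(1)}$ gradients.

The proof has five steps: we (1) establish the guarantees of meta-training, (2) bound the oscillation of the Hessian, (3) analyze Newton stages, (4) analyze cutting stages, and (5) count the target gradients.

**Step 1: Meta-training.** With probability at least $1-1/D$, all the estimates $\hat H_i$ have error at most $\eta^2$ and the following hold for every $k$, where $y\sim\nu_k$:
$$\|EH_{s_k}(y)-Q_k\|\le\eta,\tag{10}$$
$$P\big(\log\det H_{s_k}(y)<\log\det Q_k-\delta_k\big)\le\eta,\tag{11}$$
$$E\big((1-\alpha)H_{s_k}(y)+\alpha U_k\big)^{-1}\preceq U_k^{-1}+\eta I.\tag{12}$$

The accuracy of the estimates follows from (3), Markov's inequality and a union bound. Entrywise Hoeffding bounds, conditional on $z_k$, give (10). They also give (12), using (6) and a union bound over an $\eta^2$-net of $\{I\preceq U\preceq\kappa I\}$. Such a net has $\exp(O(p^2\Lambda))$ points, and inversion is $1$-Lipschitz on matrices $\succeq I$.

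For (11), let $q$ be the lower $\eta$-quantile of $\log\det H_{s_k}(y)$. Except with probability $(1-\eta)^M$, some sample has value at most $q$. In that case $\log\det Q_k-\delta_k\le q+p\eta^2-1/T\le q$.

We condition on these events, which do not involve the stored probes. Since
$$E_{\nu_{k+2}}H_{s_{k+2}}=H_{\sigma_{k+2}}(z_{k+2})=H_{s_k}(y_{i^*}),$$
the matrix $Q_{k+2}$ is within $2\eta$ of the matrix $\hat H_{i^*}$ selected at stage $k$. Telescoping over even and odd stages separately gives
$$\sum_k\delta_k\le K/T+2p\log\kappa+2Kp\eta\le3p\Lambda.\tag{13}$$

We also claim that
$$\log\det Q_k-\log\det U_k\le\Lambda\delta_k/\alpha.\tag{14}$$
Drop the index $k$ and put $J_i=(1-\alpha)\hat H_i+\alpha U$. The matrices
$$UJ_i^{-1}\hat H_i=\big(\alpha\hat H_i^{-1}+(1-\alpha)U^{-1}\big)^{-1}=\frac{U-\alpha UJ_i^{-1}U}{1-\alpha}$$
are positive definite, and their average is $U$ by (6). Two applications of the concavity of $\log\det$ yield
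$$\frac1M\sum_i\log\det\hat H_i\le\frac1M\sum_i\log\det J_i\le\log\det\big((1-\alpha)Q+\alpha U\big).$$
The left side is at least $\log\det Q-\delta$. Hence the eigenvalues $u_j\in[1/\kappa,1]$ of $Q^{-1}U$ satisfy $\sum_j\log(1-\alpha(1-u_j))\ge-\delta$, so $\sum_j(1-u_j)\le\delta/\alpha$. Since $\log(1/u)\le(1+\log\kappa)(1-u)$ on $[1/\kappa,1]$, (14) follows.

**Step 2: Oscillation of the Hessian.** Fix a stage, drop its index, and write $r'=r_{k+1}$. In Steps 2–4 we use the coordinates $x\mapsto Q^{1/2}x$, which multiply lengths by a factor in $[1,\sqrt\kappa]$. Then $Q=I$ and $I/\kappa\preceq U\preceq I$. Let $H$ denote the transformed $H_s$. It lies between $I/\kappa$ and $\kappa I$ and remains $(\kappa/s)$-Lipschitz.

Since $\sigma^2-s^2\ge\sigma^2/4$, inequality (1) gives, for $y\sim\nu$,
$$\|Eh(y+x)-Eh(y)\|\le2\eta^3\frac{\|x\|}{r}\sup\|h\|.\tag{15}$$
Call $x$ *admissible* if $\|x\|\le r/\eta$. For $x=\theta-\Delta$, inequality (2) and $s\le\eta r'$ show that (7) has the form
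$$g=Ax+e,\qquad A=\int_0^1H(y+tx)\,dt,\qquad\|e\|\le D\eta r'.\tag{16}$$

Define $\tau=\operatorname{tr}H-p$ and $\beta=\tau-\log\det H$. Thus $\beta$ is the sum of $\mu-1-\log\mu\ge0$ over the eigenvalues $\mu$ of $H$. Both $|\tau|$ and $\beta$ are at most $D$.

By (10), $E\tau\le p\eta$. By (11), $\tau\ge\log\det H\ge-\delta$ outside an event of probability $\eta$. Using $|\tau|=\tau+2\max\{-\tau,0\}$ and $\delta\ge1/T$, we obtain
$$E|\tau(y)|\le3\delta,\qquad E\beta(y)\le2\delta.\tag{17}$$

We now show that every admissible $x$ satisfies
$$E\|H(y+x)-H(y)\|=O(\delta\Lambda^3).\tag{18}$$
Let $P_t$ denote convolution with $\mathcal N(0,tI)$. Because $H$ is a Hessian, the heat equation reads $\partial_tP_tH=\frac12\nabla^2P_t\tau$. For a unit vector $v$,
$$v^\top\nabla^2P_t\tau(z)\,v=t^{-1}E\big[\tau(z+\sqrt t\gamma)(\langle v,\gamma\rangle^2-1)\big].$$
Split this expectation at $\langle v,\gamma\rangle^2=12\Lambda$. Since $E[\gamma_1^2\mathbf 1\{\gamma_1^2>12\Lambda\}]\le3D^{-3}$,
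$$\|\nabla^2P_t\tau(z)\|\le t^{-1}\big(12\Lambda\,P_t|\tau|(z)+3D^{-2}\big).$$

Put $t_0=(\eta s)^2$ and $t_1=(r/\eta^2)^2$, so that $\log(t_1/t_0)=80\Lambda^2$. For $t\le t_1$ and $x'\in\{0,x\}$, inequalities (15) and (17) give $EP_t|\tau|(y+x')\le4\delta$. Integrating over $t$,
$$E\|(P_{t_1}H-P_{t_0}H)(y+x')\|=O(\delta\Lambda^3).$$
The Lipschitz bound on $H$ gives $\|H-P_{t_0}H\|\le\kappa\sqrt p\,\eta$. Finally, (1) gives $\|P_{t_1}H(y+x)-P_{t_1}H(y)\|\le\kappa\eta$. These three estimates prove (18).

**Step 3: Newton stages.** If $B=0$, then either $H(y)$ has an eigenvalue below $1/2$ or $\|\hat H(y)-H(y)\|>1/6$. The first event forces $\beta(y)>0.19$. Thus $P(B=0)\le12\delta$ by (17) and (3).

Otherwise $\|B\|\le3$, and the new error is $x^+=B((\hat H(y)-A)x-e)$. The probe is independent of the current error. So for admissible $x$, inequalities (3), (16) and (18) give
$$E\|x^+\|\le\rho\|x\|+3D\eta r',\qquad\rho=C_1\delta\Lambda^3.$$
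This fixes $C_1$.

Suppose the stage starts with error at most $r$ in the original coordinates. Let $X_t$ be the norm of the error after $t$ steps, set to zero if an earlier error was inadmissible. Since $\rho\le e^{-2}$,
$$EX_t\le\rho^t\sqrt\kappa\,r+4D\eta r'.$$
By Markov's inequality, an inadmissible error occurs with probability at most $2m_k\sqrt\kappa\,\eta$. By (8), $EX_{m_k}\le(\sqrt\kappa D^{-3}+4D\eta)r'$. The stage therefore ends with error at most $r'$, except with probability $D^{-2}$.

**Step 4: Cutting stages.** Suppose an epoch starts with $\|\theta_0-\Delta\|_U\le R$, where $r'\le R\le\sqrt\kappa\,r$. We show that it halves this bound.

Write $x_t=\theta_t-\Delta$, and let $W_t$ be the product of the first $t$ weights in (9). Gaussian integration by parts gives
$$\theta_t-\theta_0=w^2U^{-1}E_{\pi_t}\nabla\log W_{t-1}.$$
The right side has norm at most $\kappa wm/4$, so every $x_t$ is admissible.

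Let $a_t=\langle\hat g_t,x_t\rangle/(4w)$. Convexity of $f$ gives $a_t\ge0$. We claim that
$$\|x_t\|_U>R/6\quad\Longrightarrow\quad P(a_t<6\mid\text{past})\le4\alpha.\tag{19}$$
Write $x=x_t$ and $J=(1-\alpha)A+\alpha U$. Operator convexity of the inverse, together with (12) and (15), gives
$$EJ^{-1}\preceq U^{-1}+2\kappa\eta I\preceq\tfrac32U^{-1}.$$
By Cauchy–Schwarz, $\|x\|_U^4\le(x^\top Jx)(x^\top UJ^{-1}Ux)$. If $x^\top Ax<\alpha\|x\|_U^2$, the second factor exceeds $\|x\|_U^2/(2\alpha)$. By Markov's inequality, this has probability at most $3\alpha$.

Next, $2\log\mu\le\mu$ implies $\|H\|\le2+2\beta$. Hence $E\|A\|\le3+4\delta$ by (15) and (17), and $P(\|A\|>b)\le\alpha$. Outside these two events,
$$\frac{x^\top Ax}{\|Ax\|}\ge\sqrt{\frac{x^\top Ax}{b}}\ge\sqrt{\frac\alpha b}\,\|x\|_U>25w.$$
Replacing $Ax/\|Ax\|$ by $\hat g_t$ changes the inner product with $x$ by at most $2\kappa\|e\|\le w$. This proves (19).

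We now bound $Z_t=E_{\pi_1}W_t$ from both sides. Let $Y$ be an independent standard logistic variable, and let $\xi\sim\pi_t$. For fixed $\hat g_t$,
$$Z_t/Z_{t-1}=P\big(Y-\langle\hat g_t,\theta_t-\xi\rangle/(4w)\le0\big).$$
The measure $\pi_t$ is log-concave with mean $\theta_t$, so (4) applies. Thus $\log Z_m\le-0.458m$.

For the other direction, apply (5) with $\pi'=\mathcal N(\Delta,w^2I)$. Since $\operatorname{tr}U\le p$, inequality (14) gives
$$\mathrm{KL}(\pi'\|\pi_1)\le\frac{R^2}{2w^2}+\frac12\log\det U^{-1}=O((1+\delta)\Lambda).$$
This is at most $0.01m$ if $C_2$ is large. Since $(\log\psi)''\ge-1/4$,
$$\log Z_m\ge\sum_t\log\psi(a_t)-\frac m{128}-0.01m.$$
Each summand is at least $-\log2$, and at least $-0.003$ when $a_t\ge6$. Comparing the two bounds shows that $a_t<6$ for more than $0.62m$ indices.

By (19) and Azuma's inequality, at most $0.1m$ of these indices have $\|x_t\|_U>R/6$, except with probability $e^{-\Omega(m)}\le D^{-3}$. More than half of the iterates are then within $U$-distance $R/6$ of $\Delta$. Each of them is an eligible output, and every eligible output is within $R/3$ of one of them. The returned point therefore has $U$-error at most $R/2$.

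In the original coordinates, $I\preceq U\preceq\kappa I$. So the $O(\Lambda^2)$ epochs reduce the error from $r$ to $r'$, except with probability $D^{-2}$. They use $O((1+\delta)\Lambda^3)$ gradients.

**Step 5: Counting gradients.** Set
$$\lambda=\log\frac{T}{Cp\Lambda^8}\ge0,\qquad K=\left\lceil\frac{T(\lambda+1)}{20\Lambda^2}\right\rceil.$$
Then $r_K\le e^{-\lambda T}$, which is the required accuracy. The total failure probability is at most $1/D+K/D^2\le1/T$.

A cutting stage has $C_1\delta_k\Lambda^3>e^{-2}$, so it costs $O(\delta_k\Lambda^6)$ gradients. By (13), all cutting stages together cost $O(p\Lambda^7)$. This is at most $T/\Lambda$ if $C$ is large.

For the Newton stages, (13) gives
$$\frac1K\sum_k\rho_k\le\frac{60C_1p\Lambda^6}{T}\le e^{-\lambda-4}.$$
The function $\rho\mapsto1/\log(1/\rho)$, extended by zero at $0$, is increasing and concave on $[0,e^{-2}]$. Apply Jensen's inequality to (8), counting cutting stages as $\rho=0$. Since $\lambda+4\le\Lambda$, the Newton stages cost at most
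$$K+\frac{K(20\Lambda^2+3\Lambda)}{\lambda+4}\le T\Big(1-\frac3\Lambda+\frac1{5\Lambda}\Big)+O(\Lambda^2)\le T-\frac T\Lambda.$$
All $K$ stages therefore fit within the budget. ∎

Selecting the flattest sample makes the fluctuations of the trace one-sided. This is why (17) and (18) are linear in $\delta$. A variance bound alone would give $\sqrt\delta$, and would lose a factor of two against the lower bound below.

### B. A Lower Bound

We next construct a loss that has a small amount of independent roughness at each of many scales. Every target gradient then reveals only a limited number of digits of the shift, wherever it is evaluated.

**Theorem 2.** *For each integer $d\ge1$ there is a constant $C_d$ with the following property. Let $p\ge d$, $\kappa\ge3$, $T\ge1$ and $N\ge\max\{T,2\}$. For every $(N,T)$ meta-learner there are $f\in\mathcal F_{p,\kappa}$ and $\|\Delta\|\le1$ such that*
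$$\|\hat\theta-\Delta\|\ge\big(C_d\,T\,N^{4/d}\big)^{-T}$$
*with probability at least $3/4$. This remains true if the meta-learner also receives $N$ bits of advice that depend arbitrarily on $f$ and on its random seed.*

*Proof.* We work in $\mathbb R^d$ with shifts in $\{0,\dots,2^n-1\}^d$, and choose $n$ and rescale at the end. In this proof, $c$ and the constants in $O(\cdot)$ depend only on $d$, and $c$ may change between occurrences. We (1) construct a random loss, (2) reduce gradients to discrete replies, (3) bound the likelihood of each reply, and (4) bound the probability of success.

**Step 1: The loss.** Fix a smooth function $\chi$ that equals $1$ on $[-1,1]^d$ and is supported in $[-2,2]^d$. Let the vectors $\xi_{j,k}$ be independent and uniform on $[-1,1]^d$. For a small $\omega>0$ with $1/\omega$ an integer, define
$$V(x)=\frac\omega n\sum_{j=1}^n4^j\sum_{k\in\mathbb Z^d,\ \|k\|_\infty>3}\langle\xi_{j,k},2^{-j}x-k\rangle\,\chi(2^{-j}x-k).$$
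At each point, only $O(1)$ terms of each level are nonzero. Hence $\|\nabla^2V\|\le c\omega$ and $\|\nabla V\|\le c2^n$. Moreover, $V=0$ on $[-2,2]^d$.

We round on the integer lattice and then smooth:
$$F(a)=\|a\|^2+\omega\lfloor V(a)/\omega\rfloor,\qquad f(x)=\sum_{a\in\mathbb Z^d}F(a)\,\Phi(x-a).$$
Here $\Phi$ is the centered tensor-product cubic B-spline, which is $C^2$ and supported in $[-2,2]^d$. This smoothing reproduces affine functions and maps $\|a\|^2$ to $\|x\|^2+d/3$.

Near any given point, $F(a)-\|a\|^2$ is within $c\omega$ of an affine function. Thus $\|\nabla^2f-2I\|\le c\omega$, with $c$ independent of $\omega$. Fix $\omega$, depending only on $d$, so that this is at most $1$. Since $\nabla f(0)=0$, every realization of $f$ belongs to $\mathcal F_{d,3}$.

**Step 2: Discrete replies.** The *site* of a query $\theta$ is $a=\lfloor\theta\rfloor-\Delta$, with $\Delta=0$ for training queries. In place of the gradient, we give the meta-learner the *reply*
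$$\mathcal R_u(a)=F(a+u)-F(a)\in\omega\mathbb Z,\qquad u\in\{-1,0,1,2\}^d.$$
This only helps it, because
$$\nabla f(\theta-\Delta)=\sum_u\mathcal R_u(a)\,\nabla\Phi(\theta-\lfloor\theta\rfloor-u).$$

Call $G(a)=(\mathcal R_{e_i}(a))_{i\le d}$ the *slope* of the reply, where the $e_i$ are the coordinate vectors. Taylor's theorem gives $G(a)=2a+\nabla V(a)+O(1)$ and $\mathcal R_u(a)=\langle G(a),u\rangle+O(1)$. So a given slope is compatible with at most $c$ replies, and
$$\|G(a)-G(a')\|\le c(1+\|a-a'\|_\infty),\qquad\|G(a)-2\lfloor\theta\rfloor\|\le c2^n.\tag{20}$$

**Step 3: Likelihood of a reply.** Fix the random seed and an advice string, so that the meta-learner is deterministic. Run its training phase once. Then run its inner loop separately on $N$ shifts, padding each run to exactly $T$ queries.

Fix the shifts and the transcript preceding some target query $\theta$. These determine its site $a$ and all earlier sites. We count the origin, whose reply is deterministic, as an earlier site. Let $s$ be the $\ell_\infty$-distance from $a$ to the nearest earlier site. Let $j$ be the largest element of $\{1,\dots,n\}$ with $10\cdot2^j\le s$, or $j=0$ if there is none. We claim that
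$$P(\text{next reply}=\mathcal R\mid\text{shifts, transcript})\le(n/2^j)^d\quad\text{for every }\mathcal R.\tag{21}$$

This is trivial for $j=0$. Otherwise, let $k$ be a lattice point nearest to $2^{-j}a$. Then $\|k\|_\infty>3$, because the origin is an earlier site. The term of $V$ indexed by $(j,k)$ is supported within $\ell_\infty$-distance $2.5\cdot2^j$ of $a$, so it affects no earlier reply. Hence $\xi_{j,k}$ remains uniform, even conditional on all the other coefficients.

The cutoff of this term equals $1$ at $a$ and at every $a+e_i$. The term therefore contributes $(\omega2^j/n)(\xi_{j,k})_i$ to $V(a+e_i)-V(a)$. Prescribing $G(a)$ confines each of these differences to an interval of length $2\omega$. This proves (21).

We now construct a distribution $q$ for the next reply that depends on the transcript but not on the shifts. Call each earlier slope, and also $2\lfloor\theta\rfloor$, a *center*. There are at most $3N^2$ centers. For each center and each $j'\in\{0,\dots,n\}$, list the replies whose slope is within $c2^{j'}$ of that center. Each list has $O(2^{j'd})$ elements. Let $q$ choose a nonempty list uniformly, and then an element of it uniformly.

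If $j<n$, then $s<20\cdot2^j$, and the first inequality in (20) places the true reply in a list with $j'=j$. If $j=n$, the second inequality does so. Every reply of positive conditional probability thus has $q(\mathcal R)\ge2^{-jd}/(cN^2n)$. Together with (21), this gives
$$P(\text{next reply}=\mathcal R\mid\text{shifts, transcript})\le\Xi\,q(\mathcal R),\qquad\Xi=cN^2n^{d+1}.\tag{22}$$

**Step 4: Probability of success.** Draw the $N$ shifts independently and uniformly. Say that a run *succeeds* if its error is less than $1/2$.

Consider a reference experiment in which the training replies have their true law and each target reply is drawn from $q$. Its transcript is independent of the shifts, so all runs succeed with probability at most $2^{-ndN}$. By (22), the corresponding probability in the true experiment is at most $\Xi^{NT}2^{-ndN}$.

Let $\Pi_f$ be the success probability of one run given $f$, using the true advice. The runs are independent given $f$. Jensen's inequality and a union bound over the $2^N$ advice strings yield
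$$(E\Pi_f)^N\le E\Pi_f^N\le2^N\Xi^{NT}2^{-ndN}.$$
Thus $E\Pi_f\le2\,\Xi^T2^{-nd}$.

Put $S=A_dTN^{4/d}$ and $n=\lceil T\log_2S\rceil$, where $A_d\ge3$. Since $T\le N$, we have $n\le c(\log A_d)\,TN^{1/(d+1)}$. Hence
$$8\,\Xi\le c(\log A_d)^{d+1}T^dN^4\le S^d$$
once $A_d$ is large enough. It follows that $E\Pi_f\le1/4$ for every seed. Averaging over seeds, some pair $(f,\Delta)$ has success probability at most $1/4$.

Finally, let $\zeta=\sqrt d\,2^n$. Replace $f(x)$ by $\zeta^{-2}f(\zeta x)$ and $\Delta$ by $\Delta/\zeta$, and add the squared norm of the remaining $p-d$ coordinates. This gives a valid task in dimension $p$, and each query to it is simulated by one query to the original task. The error threshold becomes $1/(2\zeta)\ge S^{-T}/(4\sqrt d)$. The theorem follows with $C_d=4\sqrt d\,A_d$. ∎

The advice clause covers any training procedure, on any number of tasks, whose meta-parameters fit in $N$ bits. In particular, no DCO parameterization with a bounded description can extend the exact one-step guarantee of [1] to $\mathcal F_{p,3}$, even if it is allowed any fixed number of steps.

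### C. The Optimal Horizon

Fix an exponent $a\ge C$. For $0<\epsilon<1$, let $T^*(\epsilon)$ be the least $T$ for which some $(N,T)$ meta-learner with $N\le(2p\kappa T)^a$ reaches error at most $\epsilon$ with probability at least $1/2$, for every $f\in\mathcal F_{p,\kappa}$ and $\|\Delta\|\le1$. Write $L=\log(1/\epsilon)$.

**Corollary 1.**

1. *For all $p$, $\kappa$ and $\epsilon$, we have $T^*(\epsilon)\le O(p\log^8(2p\kappa))+\log_2(1/\epsilon)$.*
2. *If $L\to\infty$ with $3\le\kappa\le L^{O(1)}$ and $p\le L^{1-\Omega(1)}$, then $T^*(\epsilon)=\Theta(L/\log L)$, with constants depending on these exponents and on $a$.*
3. *If, in addition, $p\to\infty$ and $p=L^{o(1)}$, then*
$$T^*(\epsilon)=(1+o(1))\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}.$$

*Proof.* The base in Theorem 1 is at most $1/2$ once $T$ exceeds a large multiple of $p\log^8(2p\kappa)$. This proves part 1.

For $T=\Theta(L/\log L)$, the negative logarithm of that base is $\log(L/p)-O(\log\log L)$. This gives the upper bounds in parts 2 and 3.

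For the lower bounds we may assume $T\le L$, so that $N\le L^{O(1)}$. For each fixed $d\le p$, Theorem 2 forces
$$L\le T\big((1+O(1/d))\log L+\log C_d\big).$$
Take $d=1$ for part 2. For part 3, take $d$ to be an arbitrarily large constant. ∎

## VI. Conclusion

This work examines how far one-step meta-learning of shifted least squares extends to general smooth strongly convex losses under gradient feedback. Finite termination is lost. Polynomial training nevertheless yields superlinear convergence, and the step count depends only polylogarithmically on the condition number. At high accuracy and in slowly growing dimension, the optimal horizon is asymptotically $\log(1/\epsilon)/\log\log(1/\epsilon)$. It remains open whether the factor $p$ in Theorem 1 is necessary, and whether gradient-based meta-training can find comparably good probes.
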